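# Theft or Standard Nesting? Competitive Analysis of Booking Policies That Share Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Booking limits on a single flight leg can be enforced by standard nesting or by theft nesting. Ball and Queyranne gave limits under which both rules attain the optimal competitive ratio. We ask how much revenue the choice of rule can cost, measured against the best nesting of the same limits in hindsight. For all fares, limits and request sequences, theft nesting earns at least half of this benchmark. No online policy has a larger guarantee valid for all fares and limits, and standard nesting has no positive one. With the Ball–Queyranne limits, divisible requests and $m$ fares, the worst-case guarantee of theft nesting is exactly $1-(1-1/m)^m$. Choosing between theft and standard nesting at odds $e:1$ then guarantees $e/(e+1)$, which is the best constant any online policy can guarantee over all fare menus. We also treat bid prices and random arrival order. Finally, when each rule uses its own best static limits for a known, possibly correlated, demand distribution, theft nesting loses at most a factor of 2 to standard nesting, while the worst-case factor in the other direction is $\Theta(\sqrt m)$.

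---

A set of booking limits does not determine a booking policy. The seller must also decide which inventory to charge when a high-fare request is accepted. *Standard nesting* first charges the seats protected for the request's own class. *Theft nesting* first charges the seats open to the cheapest class, and so closes the discount classes sooner. The two rules agree when low fares book before high fares, and standard nesting is the usual choice in practice [13].

Ball and Queyranne [2] found limits that guarantee the largest possible fraction, $1/\Delta$, of the offline optimal revenue without any demand information. We call these the *robust limits*. They proved the same guarantee for both rules, and observed that the outcomes can nevertheless differ. The competitive ratio therefore leaves open how far apart the two revenues can be, and which rule a seller should use. We answer these questions by holding the limits fixed and measuring the regret caused by the nesting rule alone.

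Represent the seats by the interval $(0,n]$. Let $Q(f)\in[0,n]$ be the booking limit of fare $f$, where $Q$ is non-decreasing and equals $n$ at the highest fare. A request with fare $f$ is *eligible* for the seats in $(0,Q(f)]$.

A *nesting* of a request sequence takes the requests in order. It accepts as much of each request as there are free eligible seats, and chooses which of these seats to occupy. The choice may depend on the whole sequence. Theft nesting, $T$, takes the lowest free seats. Standard nesting, $S$, takes the highest free eligible seats. These are the order quantity control and the protection level control of [2].

Let $R(A,I)$ be the revenue of $A$ on sequence $I$, and let $\bar R(I)$ be the supremum of the revenue over all nestings of $I$. For an online policy $A$, deterministic or randomized, we define

$$\text{nesting ratio of } A \;=\; \rho(A)\;=\;\inf_{I:\ \bar R(I)>0}\ \frac{E[R(A,I)]}{\bar R(I)} .$$

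The following example illustrates the results.

**Example:** *A flight has 120 seats and fares of \$1,600, \$800, \$400, \$200 and \$100. The robust limits are 120, 100, 80, 60 and 40, and either rule has competitive ratio 1/3. Does the choice of rule matter?*

**Answer:** *On one request sequence, standard nesting earns \$64,000 and theft nesting earns \$152,000. On every sequence, theft nesting earns at least 75% of the revenue of the best nesting. Using theft nesting with probability 4/5, and standard nesting otherwise, raises this to 80% in expectation. See Section 2.2.* □

The next table gives the worst case of the nesting ratio over all fare menus. In the first and last rows the worst case is also taken over all limits.

| | Standard nesting | Theft nesting | Best online policy |
|---|---|---|---|
| Arbitrary limits | $0$ | $1/2$ | $1/2$ |
| Robust limits, divisible requests | $0$ | $1-1/e$ | $e/(e+1)$ |
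| Arbitrary limits, unit requests in random order | $0$ | $1-1/e$ | not determined |

The entry $e/(e+1)$ comes from an inequality that holds on every sequence under the robust limits:

$$\bar R(I)\ \le\ R(T,I)+\tfrac1e\,R(S,I).$$

Thus one coin toss between the two classical rules attains the best constant available to any online policy. Both outcomes of the toss keep the optimal competitive ratio.

These are worst-case statements. They do not say that theft nesting earns more on typical demand, or that it has the better nesting ratio for every menu. With two fares and a mild discount, standard nesting has the better ratio.

The closest earlier work is that of Haerian, Homem-de-Mello and Mount-Campbell [8]. They compute the expected revenues of the two rules in Markov chain models, show that these can differ, and give conditions that favor one rule. The competitive analysis of [2] has been extended to demand bounds [11], pricing [12], advice [3] and resources of several sizes [1]. That work measures policies against the unrestricted offline optimum. To our knowledge, no worst-case bound between the two rules was known beyond the factor $\Delta$ implied by [2] for the robust limits.

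Several ideas used here come from elsewhere. Comparing one class of algorithms with another is the comparative analysis of Koutsoupias and Papadimitriou [10]. An offline benchmark that must accept whenever it can appears in the seat reservation problem of Boyar and Larsen [5], and direct comparisons of online search algorithms appear in [6]. Our random order result is a reduction to the matching theorem of Karp, Vazirani and Vazirani [9]. Our bounds for arbitrary online policies average over the prefixes of one sequence, as in [2].

An instance is a finite sequence of requests, each with a fare and a positive size. In the *continuous problem*, requests may be accepted in part, and each occupies a finite union of intervals $(a,b]$. In the *discrete problem*, sizes are 1, limits are integers, and an accepted request occupies one seat $(j-1,j]$. We work with the continuous problem unless stated otherwise. Every discrete nesting is also a continuous one, so our guarantees carry over whenever the limits are whole numbers of seats.

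Section 1 treats two fares. Section 2 treats multiple fares and bid prices, and contains the main results. Section 3 considers random arrival order. Section 4 lets each rule choose its own limits.

## 1 Two Fare Classes

Let the fares be $1$ and $r<1$. The robust limit of the low fare is $n/(2-r)$. Choose the unit of capacity so that $n=2-r$, which makes this limit equal to 1.

Two instances show how each rule can lose. Instance $I_1$ has a high-fare request of size $1-r$ followed by a low-fare request of size 1. Instance $I_2$ is $I_1$ followed by another high-fare request of size $1-r$.

Standard nesting accepts all of $I_1$ and is then full. Theft nesting accepts only a quantity $r$ of the low-fare request, and so has room for the last request of $I_2$. Hence

$$R(S,I_1)=R(S,I_2)=1,\qquad R(T,I_1)=1-r(1-r),\qquad R(T,I_2)=1+(1-r)^2 .$$

These instances are the worst ones.

**Proposition 1** *For the continuous two-fare problem with robust limits,*

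$$\rho(T)=1-r(1-r)\qquad\text{and}\qquad \rho(S)=\frac1{1+(1-r)^2}.$$

The proof uses Section 2.1 and is given in the Appendix.

Theft nesting has the larger ratio when $r$ is below approximately $0.43$. Over all $r$, its worst case is $3/4$, while that of standard nesting is $1/2$. Theft nesting errs by turning away a low fare, and only after it has collected high fares. Standard nesting errs by turning away a high fare. With more classes, the first kind of loss stays bounded and the second does not.

## 2 Multiple Fare Classes and Bid Price Controls

In the *$m$-fare problem* the fares are $f_1>\dots>f_m>0$, with $m\ge2$. We write $Q_i=Q(f_i)$, set $f_{m+1}=Q_{m+1}=0$, and call $(Q_{i+1},Q_i]$ the *bucket* of class $i$. In the *bid price problem* the fares range over $[f_{\min},f_{\max}]$, with $r=f_{\min}/f_{\max}$. For bid prices we consider only the robust limits.

As in [2], let

$$P(s)=\min\{f: Q(f)\ge s\},\qquad V(q)=\int_0^q P(s)\,ds .$$

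Then $P(s)\le f$ exactly when $s\le Q(f)$. The occupant of seat $s$ pays at least $P(s)$, and $P$ is non-decreasing. Therefore, in any nesting,

$$\text{sales of total quantity $x$ seated above $D$ pay at least } V(D+x)-V(D). \tag{1}$$

For the robust limits we choose the unit of capacity so that $n=\Delta$. In the $m$-fare problem they are given by

$$Q_i-Q_{i+1}=1-\frac{f_{i+1}}{f_i},\qquad \Delta=\sum_{i=1}^m\Big(1-\frac{f_{i+1}}{f_i}\Big).$$

In the bid price problem they are $Q(f)=1+\ln(f/f_{\min})$, with $\Delta=1-\ln r$. In both cases,

$$V(Q(f))=f\quad\text{for every fare } f. \tag{2}$$

No online policy has competitive ratio above $1/\Delta$ [2, Theorems 4 and 6]. The argument by which [2] shows that $S$ and $T$ attain this ratio applies to every nesting.

**Proposition 2** *With robust limits, every nesting earns at least $1/\Delta$ times the offline optimal revenue.*

**Proof.** If the nesting accepts everything, it is optimal. Otherwise let $f$ be the highest fare of a request that it does not accept in full, and let $\Gamma$ be the sum over all requests of size times $(\text{fare}-f)^+$. All of $(0,Q(f)]$ is occupied, so the nesting earns at least $V(Q(f))+\Gamma=f+\Gamma$. The offline optimum is at most $\Delta f+\Gamma$. □

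### 2.1 Arbitrary Limits

Fix an instance and omit it from the notation. For a nesting $A$, let $q_A$ be the total quantity sold, and let $L_A(y)$ be the quantity sold at fares at most $y$. Then

$$R(A)=\int_0^\infty\big(q_A-L_A(y)\big)\,dy. \tag{3}$$

Each of the two classical rules is extremal among nestings.

**Lemma 1** *Let $A$ be any nesting.*

*(a) $L_T(y)\le L_A(y)$ for every $y$.*

*(b) For every $d\in[0,n]$, $S$ occupies at least as many seats above $d$ as $A$ does. In particular, $q_A\le q_S$.*

**Proof.** (a) Call a request *low* if its fare is at most $y$, and *high* otherwise. We show that the inequality holds after each request. It could first fail only at a low request of which $T$ accepts a positive amount and which $A$ does not accept in full.

Let $d$ be the limit of such a request, and let $H$ be the total size of the earlier high requests. So far $T$ has sold less than $d$, and high requests have limits at least $d$. Thus $T$ has accepted all of $H$, and after this request $L_T(y)\le d-H$. After the same request $A$ has filled $(0,d]$, where at most $H$ seats hold high requests. Hence $L_A(y)\ge d-H$.

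(b) Let $d'\ge d$ be the largest number such that $S$ ends with $(d,d']$ full. Let $H$ be the total size of the requests whose limits exceed $d'$. If $d'=n$, then $H=0$. Otherwise an interval just above $d'$ stays free throughout, so $S$ accepts these requests in full and seats them above $d'$. In both cases $S$ occupies $d'-d+H$ seats above $d$, and no nesting can occupy more. □

Call a pair $(f,x)$ *admissible* if $f$ is a fare and $0<x\le\min\{Q(f),\,n-Q(f)\}$. For such a pair, write $D=Q(f)$ and

$$W(f,x)=V(D-x)+V(D+x)-V(D).$$

The next lemma shows that a nesting can beat $T$ only on a sequence where both $T$ and $S$ earn a substantial amount.

**Lemma 2** *If $A$ is a nesting with $R(A)>R(T)$, then there is an admissible pair $(f,x)$ such that*

$$R(A)\le R(T)+xf,\qquad R(T)\ge W(f,x),\qquad R(S)\ge V(Q(f)+x).$$

**Proof.** Since $R(A)>R(T)$, some request is not accepted in full by $T$. Let $f$ be the highest fare of such a request, and put $D=Q(f)$ and $x=q_A-q_T$. Then $q_T\ge D$, and $T$ accepts all demand at fares above $f$.

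Compare the integrands in (3). For $y\ge f$, that of $A$ is at most that of $T$. For $y<f$, it exceeds that of $T$ by at most $x$, by Lemma 1(a). This gives the first inequality and shows that $x>0$.

Next, $q_A=q_T+x\ge D+x$, so $x\le n-D$. Let $H$ be the total demand at fares above $f$. Then $q_A\le D+H$ and $q_T\ge H$, so $x\le D$. Thus $(f,x)$ is admissible.

Since $q_A\ge D+x$, we can select a quantity $x$ of sales that $A$ seats above $D$. By (1) they pay at least $V(D+x)-V(D)$. Their fares exceed $f$, so $T$ makes these sales too. The remaining sales of $T$ have quantity $q_T-x\ge D-x$, and by (1) they pay at least $V(D-x)$. This gives the second inequality.

Finally, (1) and Lemma 1(b) give $R(S)\ge V(q_S)\ge V(q_A)\ge V(D+x)$. □

We can now determine the nesting ratio of theft nesting for every menu and every set of limits.

**Theorem 1** *For the continuous $m$-fare problem with any limits,*

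$$\rho(T)=\inf_{(f,x)\text{ admissible}}\ \frac{W(f,x)}{W(f,x)+xf}\ \ge\ \frac12 ,$$

*where an empty infimum is read as 1. The value is unchanged if $\bar R(I)$ is replaced by $\max\{R(S,I),R(T,I)\}$.*

**Proof.** If $R(A)>R(T)$, Lemma 2 gives

$$\frac{R(T)}{R(A)}\ge\frac{R(T)}{R(T)+xf}\ge\frac{W(f,x)}{W(f,x)+xf}.$$

Since $P>f$ on $(D,n]$, we have $W(f,x)\ge xf$. So each of these ratios is at least $1/2$.

Conversely, fix an admissible pair. Let $J(a,b)$ be the sequence that has, in increasing order of fare, one request for each bucket meeting $(a,b]$. This request has the fare of the bucket, and its size is the length of the intersection. The total value of $J(a,b)$ is $V(b)-V(a)$.

Present $J(0,D-x)$, then $J(D,D+x)$, and then a request of fare $f$ and size $x$. Theft nesting accepts the first two groups, which fill $(0,D]$, and rejects the last request. It earns $W(f,x)$. Standard nesting puts each request of the first two groups in its own bucket, which leaves $x$ seats free in $(0,D]$. It earns $W(f,x)+xf$. □

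### 2.2 Robust Limits

Define

$$\lambda=\sup_{(f,x)\text{ admissible}}\ \frac{xf}{V(Q(f)+x)} .$$

Under the robust limits $V$ grows at least exponentially above the lowest limit, which keeps $\lambda$ small.

**Lemma 3** *With robust limits, $\lambda\le(1-1/m)^m<1/e$ in the $m$-fare problem, and $\lambda\le1/e$ in the bid price problem.*

**Proof.** In the bid price problem, (2) gives $V(Q(f)+x)=fe^x$, and $xe^{-x}\le 1/e$.

In the $m$-fare problem, let $j<m$ and $0\le z\le Q_j-Q_{j+1}$. Then $(1-z)f_j\ge f_{j+1}$. By (2),

$$(1-z)\,V(Q_{j+1}+z)=(1-z)(f_{j+1}+zf_j)\ \ge\ f_{j+1}=V(Q_{j+1}).$$

Let $x_j$ be the length of the intersection of $(Q(f),Q(f)+x]$ with bucket $j$, so that $x_1+\dots+x_{m-1}=x$. Applying the last inequality bucket by bucket gives

$$\frac{xf}{V(Q(f)+x)}\ \le\ x\prod_{j=1}^{m-1}(1-x_j).$$

The right side is a product of $m$ nonnegative numbers whose sum is $m-1$. It is therefore at most $(1-1/m)^m$. □

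**Theorem 2** *For the continuous $m$-fare or bid price problem with robust limits, every instance $I$ satisfies*

$$R(T,I)\ge(1-\lambda)\,\bar R(I)\qquad\text{and}\qquad \bar R(I)\le R(T,I)+\lambda\,R(S,I). \tag{4}$$

*Moreover:*

*(a) In the $m$-fare problem, $\rho(T)\ge1-(1-1/m)^m$, with equality when $f_{i+1}/f_i=1-1/m$ for all $i<m$. In the bid price problem, $\rho(T)\ge 1-1/e$, with equality when $r\le1/e$.*

*(b) The policy that uses $T$ with probability $e/(e+1)$, and $S$ otherwise, has nesting ratio at least $e/(e+1)$. Using $T$ with probability $1/(1+\lambda)$ gives nesting ratio at least $1/(1+\lambda)$.*

**Proof.** Let $A$ be a nesting with $R(A)>R(T)$, and take $(f,x)$ from Lemma 2. Since $P\le f$ on $(0,D]$, we have $V(D)-V(D-x)\le xf$. Hence $W(f,x)+xf\ge V(D+x)$, and

$$\frac{R(T)}{R(A)}\ \ge\ 1-\frac{xf}{W(f,x)+xf}\ \ge\ 1-\lambda .$$

Also,

$$R(A)-R(T)\le xf\le\lambda V(D+x)\le\lambda R(S).$$

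This proves (4). Part (b) and the lower bounds in (a) follow from (4) and Lemma 3.

For equality in the $m$-fare problem, apply Theorem 1 with $f=f_m$ and $x=1-1/m$. Here $D=1$ and $D+x=n$. We get $W(f,x)+xf=f_1$ and $xf=(1-1/m)^mf_1$.

For equality in the bid price problem, present requests of size $1/s$ at the fares $f_{\min}e^{j/s}$, for $j=1,\dots,s$. Follow them with a request of size 1 at $f_{\min}$. Standard nesting accepts everything, while theft nesting rejects the last request. As $s\to\infty$, their revenues tend to $ef_{\min}$ and $(e-1)f_{\min}$. □

In the continuous problem the coin in (b) can be removed. The seller simulates both rules and accepts the corresponding weighted average of their quantities.

Standard nesting alone behaves differently. For large $\Delta$, its nesting ratio is asymptotically as small as that of a nesting can be.

**Theorem 3** *For the continuous $m$-fare problem with robust limits, every nesting of an instance $I$ earns at least $\frac{2}{\Delta+2}\bar R(I)$, and*

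$$\frac2{\Delta+2}\ \le\ \rho(S)\ \le\ \frac2\Delta .$$

*The upper bound already holds with theft nesting as the competitor.*

The proof is in the Appendix. Since $\Delta$ can be arbitrarily close to $m$, standard nesting has no positive guarantee valid for all menus.

In the Example, $\Delta=3$ and the unit of capacity is 40 seats. The ratio defining $\lambda$ is monotone in $x$ within each bucket. At the bucket boundaries $x=k/2$ it equals $k\,2^{-k-1}$, so $\lambda=1/4$. This gives the figures 75% and 80%.

Now present 20, 20, 20, 20 and 40 requests at the five fares, from highest to lowest, followed by 60 requests at \$1,600. Standard nesting is full before the last group arrives and earns \$64,000. Theft nesting accepts the first 60 requests and the last 60, and earns \$152,000.

### 2.3 Comparison with Other Online Policies

We now show that the constants $1/2$ and $e/(e+1)$ cannot be improved. The policies considered here may be randomized and may ignore the booking limits. They need only sell at most $n$ seats. One construction gives both bounds.

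**Lemma 4** *Let $\beta>1$ and $\Lambda\ge1$ be fixed, and let $K$ be a positive integer with $K+1\le n\le K+2$. Suppose that, for $k=1,\dots,K$:*

- *$\beta^{k-1}$ is a fare with limit $k$;*
- *there is a list $G_k$ of requests with fares at least $\beta^{k-1}$, total size $1$ and total value $\Lambda\beta^{k-1}$, which can be placed in eligible seats of $(k,k+1]$.*

*Then every online policy has nesting ratio at most*

$$\frac{\Lambda}{\Lambda+1-1/\beta}+O(1/K),$$

*where the implied constant depends only on $\beta$ and $\Lambda$.*

**Proof.** Round $k$ consists of $G_k$ followed by a request of size 1 and fare $\beta^{k-1}$. Let $I_k$ consist of rounds $1,\dots,k$, and give it weight $w_k=(\beta-1)\beta^{-k}$.

Consider the following nesting of $I_k$. In each round $j<k$ it seats $G_j$ in $(j-1,j]$, so the last request of that round is rejected. In round $k$ it seats $G_k$ in $(k,k+1]$ and the last request in $(k-1,k]$. Thus

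$$\bar R(I_k)\ \ge\ \Lambda\,\frac{\beta^k-1}{\beta-1}+\beta^{k-1},$$

and therefore

$$\sum_{k=1}^K w_k\bar R(I_k)\ \ge\ K\Big(\Lambda+1-\frac1\beta\Big)-\frac{\Lambda}{\beta-1}. \tag{5}$$

Now let $A$ be an online policy, and fix its random choices. It makes the same sales in round $j$ on every $I_k$ with $k\ge j$. Since $\sum_{k\ge j}w_k\le\beta^{-(j-1)}$, a unit sold in round $j$ at fare $f$ adds at most

$$f\beta^{-(j-1)}=1+\big(f\beta^{-(j-1)}-1\big)$$

to $\sum_k w_kR(A,I_k)$. The first terms total at most $n$. The second terms are nonnegative, and they total $\Lambda-1$ over all the demand of one round. Hence

$$\sum_{k=1}^K w_k\,E[R(A,I_k)]\ \le\ n+K(\Lambda-1)\ \le\ K\Lambda+2 .$$

The left side is at least $\rho(A)\sum_k w_k\bar R(I_k)$. Comparing with (5) gives the result. □

**Theorem 4** *Let $\varepsilon>0$.*

*(a) There are fares and integer limits for which no online policy has nesting ratio above $1/2+\varepsilon$, in either the discrete or the continuous problem.*

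*(b) For the continuous problem with robust limits, there is a finite menu for which no online policy has nesting ratio above $e/(e+1)+\varepsilon$. The same bound holds in the bid price problem for all sufficiently small $r$.*

**Proof.** (a) Take $1<\Lambda<\beta$ and $n=K+1$. For $k=1,\dots,K$, give fare $\beta^{k-1}$ the limit $k$, and give fare $\Lambda\beta^{k-1}$ the limit $k+1$. Let $G_k$ be one unit request at the latter fare. The instances and nestings of Lemma 4 are then discrete. Choose $\Lambda$ close to 1, $\beta$ large, and then $K$ large.

(b) Fix an integer $s\ge2$. For a finite menu, let $a=s/(s-1)$ and use the fares $a^j$ for $0\le j\le sK$. For bid prices, scale the fares so that $f_{\min}=1$, and let $a=e^{1/s}$ and $K=\lfloor-\ln r\rfloor$. In both cases $Q(a^j)=1+j/s$ and $K+1\le n<K+2$.

Let $G_k$ consist of one request of size $1/s$ at each fare $a^j$ with $s(k-1)<j\le sk$. Lemma 4 applies with

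$$\beta=a^s,\qquad \Lambda=\frac1s\sum_{j=1}^s a^j .$$

As $s\to\infty$ we have $\beta\to e$ and $\Lambda\to e-1$, so

$$\frac{\Lambda}{\Lambda+1-1/\beta}\ \longrightarrow\ \frac{e-1}{e-1/e}=\frac e{e+1}.$$

Choose $s$ large and then $K$ large. □

In both parts the competing nesting follows $T$ and then switches once to $S$. The constants would therefore be the same if the benchmark were limited to nestings of this form.

## 3 Random Arrival Order

The factor $1/2$ depends on the order of arrival. We now consider the discrete problem in which an arbitrary multiset of requests arrives in uniformly random order. By conditioning on the multiset, the guarantee below also covers independent, identically distributed fares with an independent number of arrivals.

We use the following theorem of Karp, Vazirani and Vazirani [9]. See [4] for a short proof of the guarantee, and [7] for its use with random arrivals.

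> Let a bipartite graph have a matching of size $\mu$, and order one side uniformly at random. Take the vertices of the other side in any fixed order, and match each to its first unmatched neighbor, if there is one. The expected size of the resulting matching is at least $(1-1/e)\mu$. If both sides have $n$ vertices and the $j$th vertex taken is adjacent to vertices $j,\dots,n$, the expected size is $(1-1/e)n+o(n)$.

**Theorem 5** *For the discrete $m$-fare problem with any limits and any multiset of requests arriving in uniformly random order,*

$$E[R(T,I)]\ \ge\ (1-1/e)\,E[\bar R(I)].$$

*No larger constant holds for all fares and limits, even with $R(S,I)$ in place of $\bar R(I)$.*

**Proof.** Fix $y<f_1$. Call a request low if its fare is at most $y$, and high otherwise. Let $d$ be the limit of the lowest fare above $y$.

Condition on the positions occupied by high requests and on the order of the low requests. The order of the high requests remains uniform. While fewer than $d$ seats are sold, $T$ accepts every high request, whatever its fare. Afterwards it accepts no low request. Hence $b=L_T(y)$ is fixed by the conditioning.

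Let $\mu$ be the size of a largest matching of the high requests to eligible seats among $b+1,\dots,n$. We make two claims.

*No nesting accepts more than $\mu$ high requests.* By Lemma 1(a), any nesting has at least $b$ low requests in seats $1,\dots,d$. So it has at most $d-b$ high requests there. These can be moved to seats $b+1,\dots,d$, for which all high requests are eligible.

*Theft nesting accepts at least $(1-1/e)\mu$ high requests in conditional expectation.* Let $T'$ be theft nesting run on the high requests alone, with seats $1,\dots,b$ removed. If $b=0$, then $T'$ and $T$ accept the same high requests. Otherwise let $h$ high requests precede the last low request accepted by $T$. Then $T$ accepts all of them and $b+h\le d$, so $T'$ accepts all of them too. From then on the two runs have the same free seats. So again they accept the same high requests.

A request rejected by $T'$ is ineligible for every seat that is still free. Consequently, for $j=b+1,\dots,n$ in turn, $T'$ gives seat $j$ to the earliest high request that is eligible for it and holds no lower seat. This is the procedure of the quoted theorem, which proves the second claim.

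By the first claim and (3), $\bar R(I)$ is at most the integral of $\mu$ over $y$. Taking expectations and using the second claim proves the inequality.

For tightness, take $n$ nearly equal fares with limits $1,\dots,n$, and one request at each fare. Standard nesting accepts all $n$ requests in every order. By the last sentence of the quoted theorem, theft nesting accepts $(1-1/e)n+o(n)$ in expectation. □

Random order does not give standard nesting a constant guarantee. Let $H_m=1+\frac12+\dots+\frac1m$.

**Proposition 3** *For every $m$ and $\varepsilon>0$, there is a discrete $m$-fare problem with equal buckets and independent, identically distributed fares in which $E[R(S,I)]\le(1/H_m+\varepsilon)\,E[R(T,I)]$.*

The proof is in the Appendix.

## 4 Re-optimized Limits

A seller who changes the nesting rule may also change the limits. We now show that the asymmetry remains, although it becomes smaller.

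Fix the fares, the capacity and an arbitrary probability distribution over instances. Let $T^*$ and $S^*$ be the suprema of the expected revenues of theft and standard nesting over all limits. The limits are chosen with knowledge of the distribution and stay fixed during booking.

**Theorem 6** *For the discrete or continuous $m$-fare problem and every distribution over instances,*

$$T^*\ge\frac{S^*}2\qquad\text{and}\qquad S^*\ge\frac{T^*}{1+\sqrt{2m}} .$$

*As $m\to\infty$, there are fares, capacities and distributions with $S^*\le(4+o(1))\,T^*/\sqrt m$.*

**Proof.** The first inequality follows from Theorem 1.

*Part I: the second inequality.* Fix the limits $Q$ used by $T$. Define three standard nesting policies.

- $S_1$ uses the limits $Q$.
- $S_2$ draws $u$ uniformly from $(0,n]$. It gives limit $n$ to the classes with $Q_i\ge u$, and limit 0 to the others.
- $S_3$ gives each bucket $n/m$ seats. In the discrete problem it gives each bucket $\lfloor n/m\rfloor$ seats, and assigns the remaining seats to distinct buckets chosen uniformly at random.

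Each is a mixture of standard nesting policies with fixed limits, so each has expected revenue at most $S^*$.

Fix an instance and $y<f_1$. Define low, high and $d$ as in the proof of Theorem 5. Let $N_i$ be the expected quantity of high sales of $S_i$. Suppose that $T$ sells a quantity $b$ to low requests, $g$ to high requests in seats $(0,d]$, and $g'$ in seats above $d$.

Only high requests can sit above $d$. Lemma 1(b) therefore gives $N_1\ge g'$.

Suppose that $S_2$ draws $u\in(b,b+g]$. Then $u\le d$, so $S_2$ gives limit $n$ to all high classes. Consider the first moment at which $T$ has sold exactly $u$, splitting a request if necessary. Until then $T$ has accepted in full every request with $Q_i\ge u$. These requests total at most $u\le n$, so $S_2$ accepts them too. They include all the high sales of $T$ so far, which amount to at least $u-b$. Averaging over $u$ gives

$$N_2\ \ge\ \frac{g^2}{2n}.$$

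Under $S_3$, class $i$ tries its own bucket first. If its total demand is $D_i$, the expected occupancy of that bucket is at least $\min\{n/m,D_i\}$. In the discrete case this holds because $\min\{\cdot,D_i\}$ is linear between consecutive integers. The buckets of high classes hold only high requests, and the high demand is at least $g$. Hence

$$N_3\ \ge\ \min\{n/m,\,g\}.$$

If $g\le n/m$, then $N_3\ge g\ge g\sqrt{2/m}$. Otherwise,

$$N_2+N_3\ \ge\ \frac{g^2}{2n}+\frac nm\ \ge\ g\sqrt{2/m}.$$

In both cases $g+g'\le N_1+\sqrt{m/2}\,(N_2+N_3)$. Integrating over $y$ and averaging over instances gives $E[R(T)]\le(1+\sqrt{2m})\,S^*$.

*Part II: the example.* Let $n=m$, $M=m^2$ and $g=\lceil\sqrt m\,\rceil$. Use the fares $M^1,\dots,M^m$. For each integer $q$ with $m/2\le q\le m-g$, put $k=q+g$. Instance $I_q$ consists of the following unit requests, in this order:

- $q$ requests at fare $M^{k-1}$;
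- $m$ requests at fare $M^{q}$;
- $g$ requests at fare $M^{k}$.

Choose $I_q$ with probability proportional to $M^{-k}$.

Give fare $M^j$ the limit $j$. Theft nesting then accepts the first group, rejects the second and accepts the third. Thus

$$\sum_q M^{-k}R(T,I_q)\ \ge\ g\,(m/2-g). \tag{6}$$

Now let standard nesting use any limits, with $Q'_j$ the limit of fare $M^j$. Call $q$ *exceptional* if $Q'_{k-1}-Q'_q>q$. The intervals $(Q'_q,Q'_{q+g-1}]$ of exceptional values have length above $n/2$, so any two of them overlap. Exceptional values therefore differ by less than $g$, and there are at most $g$ of them.

If $q$ is not exceptional, the first group fills $(Q'_q,Q'_{k-1}]$ and the second fills what remains of $(0,Q'_q]$. The third group then receives at most $Q'_k-Q'_{k-1}$ seats. These differences sum to at most $m$ over all $q$. If $q$ is exceptional, the third group receives at most $g$ seats. In each instance the first two groups pay at most $mM^{k-1}=M^k/m$. Therefore

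$$\sum_q M^{-k}R(S,I_q)\ \le\ m+g^2+1 .$$

Dividing by (6) gives the ratio $(4+o(1))/\sqrt m$. □

Part II also works in the continuous problem with $n=\Delta\le m$ when $T$ uses the robust limits. The robust limit of $M^j$ lies in $(j-1,j]$, so $T$ still sells at least $g-1$ seats to the third group. Thus theft nesting with no demand information can earn $\Omega(\sqrt m)$ times as much as standard nesting with the best static limits for the true distribution.

## 5 Conclusions

The competitive ratio treats all nestings of the robust limits as equal, but a direct comparison separates them. Theft nesting is within a factor of 2 of every nesting, for all fares and limits. Standard nesting has no constant guarantee, even in random order or with re-optimized limits. Under the robust limits it still has a use: mixing it in with probability $1/(e+1)$ raises the guarantee from $1-1/e$ to the best possible constant, $e/(e+1)$.

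We have not determined the best online nesting ratio for each fixed menu, the best online ratio in random order, or the constant in the $\Theta(\sqrt m)$ bound of Theorem 6.

## Appendix

**Proof of Proposition 1.** For $T$, apply Theorem 1. The admissible pairs are $(r,x)$ with $0<x\le1-r$, and $W(r,x)+xr=r+x$. The ratio $1-xr/(r+x)$ is smallest at $x=1-r$, where it equals $1-r(1-r)$.

For $S$, instance $I_2$ gives the upper bound. For the lower bound, let $A$ be any nesting, and let $\ell_A$ and $\ell_S$ be the low-fare sales of $A$ and $S$. By Lemma 1(b), $q_A\le q_S$.

*Case I: $S$ accepts all high-fare demand.* Then $A$ sells no more than $S$, either in total or at the high fare. So $R(A)\le R(S)$.

*Case II: $S$ rejects some high-fare demand.* Then $S$ is full, and $R(S)\ge V(n)=1$. Revenue equals $q-(1-r)\ell$, so

$$R(A)-R(S)\le(1-r)(\ell_S-\ell_A).$$

The difference $\ell_S-\ell_A$ increases only at a low-fare request of which $S$ accepts more than $A$. Before such a request $S$ is not full, so it has accepted all the earlier high-fare demand $H$. After the request $\ell_S\le n-H$. At that point $A$ has filled $(0,1]$, so $\ell_A\ge1-H$. Thus $\ell_S-\ell_A$ never exceeds $n-1=1-r$, and

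$$R(A)\le R(S)+(1-r)^2\le\big(1+(1-r)^2\big)R(S). \qquad\square$$

**Proof of Theorem 3.**

*Lower bound.* Let $A$ and $B$ be nestings that accept quantities $a_t$ and $b_t$ of request $t$. We may assume that $B$ does not accept everything. Let $f$ be the highest fare of a request that $B$ does not accept in full. Then $R(B)\ge V(Q(f))=f$. Put

$$X=\sum_t(a_t-b_t)^+,\qquad C=\sum_t\min\{a_t,b_t\}.$$

We have $R(A)-R(B)\le fX$ and $X+C=q_A\le\Delta$. It suffices to prove $X\le C$, since then

$$R(A)\le R(B)+f\Delta/2\le(1+\Delta/2)\,R(B).$$

Let $Z$ be the set of seats that $A$ gives to requests with $a_t>b_t$. Its length is at least $X$. Take a seat $z\in Z$, given by $A$ to request $t$. Since $B$ does not accept $t$ in full, $B$ gives $z$ to some request $t'\le t$.

If $t'=t$, then $a_{t'}\ge b_{t'}$. If $t'<t$, then $t'$ is eligible for $z$, and $z$ is still free under $A$ after $t'$. So $A$ accepts $t'$ in full, and again $a_{t'}\ge b_{t'}$. Thus $B$ fills $Z$ with requests for which $b_{t'}=\min\{a_{t'},b_{t'}\}$. The length of $Z$ is therefore at most $C$.

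*Upper bound.* For $i=1,\dots,m$, in this order, present a request of fare $f_i$ and size $Q_i-Q_{i+1}$. Then present a request of fare $f_1$ and size $n$. Standard nesting fills each bucket with its own class and earns $V(n)=f_1$.

Theft nesting accepts an initial segment of the first $m$ requests, the last of them possibly in part. Let $c$ be the quantity so accepted, and let $j$ be the last class served. Then $c\le Q_j$ and $c\le n-Q_{j+1}$. Buckets have length at most 1, so $2c\le\Delta+1$.

The remaining capacity $z=n-c$ is thus at least $(\Delta-1)/2$, and it is sold at fare $f_1$. The initial segment pays $V(n)-V(z)$. Convexity of $V$ gives $V(z)\le zf_1/\Delta$. Hence

$$R(T)=f_1-V(z)+zf_1\ \ge\ f_1\Big(1+\frac{(\Delta-1)^2}{2\Delta}\Big)\ \ge\ \frac\Delta2\,f_1. \qquad\square$$

**Proof of Proposition 3.** Give each bucket $k$ seats. Let $N$ requests arrive, with classes drawn independently and uniformly from $1,\dots,m$.

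In an infinite stream of such requests, theft nesting sells each seat of bucket $i$ to a class that is uniform on $1,\dots,i$. Its expected number of class 1 sales therefore tends to $kH_m$ as $N\to\infty$.

Standard nesting is full by the first time $\tau$ at which every class has appeared $k$ times. This time is the maximum of $m$ negative binomial variables, each with mean $mk$ and variance at most $m^2k$. For fixed $m$, it follows that $E[\tau]=mk+O(\sqrt k)$. By Wald's identity, the expected number of class 1 arrivals up to time $\tau$ is $k+O(\sqrt k)$. This bounds the expected class 1 sales of standard nesting for every $N$.

Choose $k$ large, then $N$ large, and finally $f_2/f_1$ small. □
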